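# Experimental Tuning of Individualized Treatment Rules: A Three-Fifths Minimax Rate for the AUPEC under Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imai and Li proposed evaluating individualized treatment rules (ITRs) by the population average prescriptive effect (PAPE) and the area under the prescriptive effect curve (AUPEC). They also tuned ITRs by selecting the candidate with the best estimated performance. We determine how far such tuning can be improved, given M fixed candidates and a balanced experiment with n units and bounded outcomes. For the PAPE, selection already has the optimal worst-case expected regret, of order (log M/n)^{1/2}. For the AUPEC it does not. Suppose that the curve of the best candidate is increasing and strongly concave until it reaches its plateau. For a fixed curvature and a fixed positive bound on the length of the plateau, the minimax regret has order (log M/n)^{3/5}. We also find its dependence on both parameters. The lower bound persists under adaptive treatment assignment and when the best candidate is nearly optimal among all ITRs. The upper bound is attained by a randomized ITR built from two candidates. It requires no model for the treatment effect and no shape restriction on the other candidates.

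**Key Words:** aggregation, budget constraint, causal inference, minimax lower bound, model selection

## 1 Introduction

Analysts who construct an individualized treatment rule (ITR) usually have several candidates, obtained from different algorithms or hyper-parameters. Imai and Li (2019) showed how a randomized experiment can evaluate each of them without modeling assumptions. Their population average prescriptive effect (PAPE) compares an ITR with random allocation at one budget, and their area under the prescriptive effect curve (AUPEC) averages the comparison over budgets. The AUPEC allows an ITR to stop treating before the budget is exhausted, so that its curve ends in a plateau. This feature separates it from rank-based metrics such as the Qini coefficient (Yadlowsky et al., 2021).

Imai and Li recommend their metrics for tuning, and they tune by the PAPE in their application. With M candidates and n units, picking the winner falls short of the best candidate by at most a multiple of

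$$\varepsilon=\sqrt{\log M/n}.$$

We ask how much smaller this regret can be made by any use of the same experiment.

For squared error, combining candidates is known to beat selecting one (Audibert, 2007; Juditsky, Rigollet and Tsybakov, 2008). Lan and Syrgkanis (2024) obtain regret of order ε² for the conditional average treatment effect (CATE) in this way. A smaller squared error, however, need not give a larger AUPEC. Fast rates are also known for policy learning (Kitagawa and Tetenov, 2018) and ranking (Clémençon, Lugosi and Vayatis, 2008; Robbiano, 2013). These impose margin conditions on the unknown regression function. They also either place the optimal rule among the candidates or multiply the approximation error by a constant greater than one. Our only shape restriction concerns the one-dimensional curve of the candidate with which we compete.

We first show that selection cannot be improved, beyond constants, when the criterion is the PAPE (Section 2.2). Our main result concerns the AUPEC. Suppose that outcomes are bounded and that the curve of the best candidate rises with curvature at least κ until a plateau of length at most q. For ε ≤ κ ≤ 1/8, the minimax expected regret is, up to absolute constants,

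$$\rho=\frac{(q\varepsilon)^{6/5}}{\kappa^{1/5}}+\frac{\varepsilon^2}{\kappa}. \tag{1}$$

The first term is the cost of the plateau. It dominates as soon as q ≥ (ε/κ)^{2/3}, and for fixed κ and q > 0 it has order (log M/n)^{3/5}.

Section 2.3 gives the lower bound. Its plateau term survives even if any fixed multiple of the approximation error is forgiven. Section 2.4 gives a procedure that attains (1), and Section 2.5 shows that no method of selection does so. Section 3 describes the population behind the exponent 3/5, and Section 4 concludes.

## 2 The Proposed Methodology

This section defines the tuning problem and determines its minimax rate for each metric.

### 2.1 The Setup and Assumptions

We use the experiment of Imai and Li, with equal arms and bounded outcomes.

**Assumption 1 (Randomized Experiment)** *There is no interference between units. The triples $(Y_i(1),Y_i(0),X_i)$, $i=1,\dots,n$, are independent and identically distributed, with outcomes in $[0,1]$. Complete randomization assigns $T_i=1$ to $n/2$ units, and we observe $X_i$, $T_i$ and $Y_i=Y_i(T_i)$.*

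Let $\tau(x)=\mathbb E\{Y(1)-Y(0)\mid X=x\}$ and $\bar\tau=\mathbb E\tau(X)$.

An ITR $f=(s,A)$ consists of a score $s$ and an *eligible set* $A$, which is an upper level set of $s$. The score may depend on an independent random number attached to each unit. We require its distribution to be continuous, which random tie-breaking ensures. The population rank $U=U(X)$ of the score is then uniform on $[0,1]$, and $A=\{U>q_f\}$ almost surely, where $q_f=\Pr(X\notin A)$.

Under budget $p$, the ITR treats the eligible units with $U>1-p$. Its gain over treating nobody is

$$G_f(p)=\mathbb E\big[\tau(X)\mathbf 1_A\mathbf 1\{U>1-p\}\big].$$

This curve has a plateau of length $q_f$. We take the PAPE at budget $p$ to be $G_f(p)-p\bar\tau$. The PAPE without a budget is $\mathbb E[\{\tau(X)-\bar\tau\}\mathbf 1_A]$. The AUPEC is

$$\Gamma_f=\int_0^1G_f(p)\,dp-\frac{\bar\tau}{2}=\mathbb E\{\tau(X)\mathbf 1_AU\}-\frac{\bar\tau}{2}. \tag{2}$$

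We call an ITR *$(\kappa,q)$-regular* if it satisfies the following condition.

**Assumption 2 (Diminishing Returns)** *We have $q_f\le q$, and a version of $g(u)=\mathbb E\{\tau(X)\mid U=u\}$ satisfies*

$$g(u)\ge0,\qquad g(v)-g(u)\ge\kappa(v-u)\qquad\text{for } q_f<u<v<1 .$$

In other words, $G_f$ is increasing and κ-strongly concave until its plateau. An example is a calibrated CATE estimate, $\mathbb E\{\tau(X)\mid s(X)\}=s(X)$, with density at most $1/\kappa$, used with $A=\{s>0\}$ and $q=\Pr(s(X)\le0)$. Such a score can be far from the true CATE.

A *problem* consists of a population and $M\ge2$ candidate ITRs $f_j=(s_j,A_j)$, fixed independently of the experiment. A *procedure* sees the candidates and the data and returns an ITR $\hat f$, which need not be a candidate. Its *regret* for the AUPEC is $\max_j\Gamma_{f_j}-\mathbb E\Gamma_{\hat f}$. Regret for the PAPE is defined in the same way.

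Throughout, we assume $\varepsilon\le\kappa\le1/8$ and $0\le q\le1$. The letters $c$ and $C$ denote positive absolute constants.

All our lower bounds remain valid if the covariate distribution is known. They also remain valid if each $T_i$ is chosen using all covariates and all earlier outcomes. In particular, they cover the ex-ante design studied by Imai and Li.

### 2.2 Tuning by the PAPE

For the PAPE, picking the winner is rate-optimal, and diminishing returns do not help.

**Theorem 1 (Minimax Regret for the PAPE)** *Suppose that Assumption 1 holds, and let $0<p<1$.*

*(a) In every problem, selection by a plug-in estimate has regret at most $C\varepsilon$, both for the PAPE at budget $p$ and for the PAPE without a budget.*

*(b) Every procedure has regret at least $p(1-p)\varepsilon/32$ for the PAPE at budget $p$ in some problem whose candidates are all $(\kappa,0)$-regular. It has regret at least $\varepsilon/128$ for the PAPE without a budget in some problem whose candidates are all $(\kappa,1/2)$-regular.*

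Appendix A.1 contains the proof.

### 2.3 A Lower Bound for the AUPEC

Let $\mathcal E=\sup_f\Gamma_f-\max_j\Gamma_{f_j}$ be the approximation error of the candidates, where the supremum is over all ITRs.

**Theorem 2 (Lower Bound for the AUPEC)** *Suppose that Assumption 1 holds.*

*(a) Every procedure has regret at least $c\rho$ in some problem whose candidates are all $(\kappa,q)$-regular.*

*(b) If $(\varepsilon/\kappa)^{2/3}\le q\le1/2$, then for every $\Lambda\ge0$ this problem can be chosen so that the regret is at least*

$$\Lambda\,\mathcal E+\frac{c}{(1+\Lambda)^3}\,\frac{(q\varepsilon)^{6/5}}{\kappa^{1/5}} .$$

Appendix A.2 contains the proof. By part (b), the exponent 3/5 cannot be improved by settling for an oracle inequality with a larger leading constant.

### 2.4 A Procedure That Attains the Bound

The procedure exploits disagreement. When a regular ITR and another ITR order many pairs of units differently, the covariates alone yield a rule that beats their average. When they disagree little, the experiment compares them accurately.

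**Pairwise rules.** A *pairwise rule* is a function $h(x,x')\ge0$ with $h(x,x')+h(x',x)\le1$. Its value is

$$L(h)=\mathbb E\{\tau(X)h(X,X')\},$$

where $X'$ is an independent copy of $X$. An ITR defines the pairwise rule $h_f(x,x')=\mathbf 1_A(x)\mathbf 1\{s(x)>s(x')\}$, and (2) gives $L(h_f)=\Gamma_f+\bar\tau/2$.

For a bounded kernel $d$, put

$$\tilde d(x,x')=|d(x,x')|+|d(x',x)|,\qquad \|d\|^2=\mathbb E\big[\mathbb E\{\tilde d(X,X')\mid X\}^2\big].$$

This seminorm adapts a distance used by Clémençon, Lugosi and Vayatis (2008).

**Merging two ITRs.** Let $f=(s,A)$ and $f'$ be ITRs, and let $z_1,\dots,z_N$ be reference covariates. Given $x$ and $x'$, form the list $(x_1,\dots,x_{N+2})=(x,x',z_1,\dots,z_N)$.

Call a pair of indices $(b,a)$ *disputed* if $h_f(x_b,x_a)=1$ and $h_{f'}(x_b,x_a)=0$. Suppose that $b$ lies $\ell$ places above $a$ when the list is ordered by $s$. Let $a^*$ be the index $\lfloor\ell/3\rfloor$ places above $a$, and let $b^*$ be the index $\lfloor\ell/3\rfloor$ places below $b$.

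Start from the zero matrix $\phi$. For every disputed pair with $\ell\ge3$ and $x_{a^*}\in A$, make the following changes.

1. Add one to $\phi_{ba}$ and $\phi_{b^*b}$, and subtract one from $\phi_{bb^*}$.
2. If $h_{f'}(x_a,x_b)=1$, also subtract one from $\phi_{ab}$ and $\phi_{a^*a}$, and add one to $\phi_{aa^*}$.

If the list has tied scores, set $\phi=0$. The *merge of $f$ with $f'$* is

$$h(x,x')=\frac{h_f(x,x')+h_{f'}(x,x')}{2}+\frac{\phi_{12}}{14}. \tag{3}$$

Nothing is assumed about the effects of the disputed units $a$ and $b$, and the changes leave their row sums intact. Priority is added only to $b^*$ and removed only from $a^*$. These two units are chosen through the score $s$ alone, so Assumption 2 tells us that the transfer is beneficial on average.

**The procedure.** Toss $n/2$ fair coins, each time taking the next unused unit from the indicated arm. This gives independent and identically distributed observations for which $Z=(2T-1)(2Y-1)$ satisfies $|Z|\le1$ and $\mathbb E(Z\mid X)=\tau(X)$. Divide them into six blocks of size $N=\lfloor n/12\rfloor$. Our standing assumptions imply $N\ge3$.

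Within a block, let $\hat P$ be the empirical distribution and put

$$\hat L(d)=\frac1{N(N-1)}\sum_{i\ne l}Z_i\,d(X_i,X_l).$$

Let $\hat v(d)$ be the average of $\tilde d(X_i,X_{i+1})\tilde d(X_i,X_{i+2})$ over $\lfloor N/3\rfloor$ disjoint consecutive triples. It is unbiased for $\|d\|^2$.

Fix $\eta>0$ and set $\mu=8C_1\eta q^2$, where $C_1$ is the absolute constant in Lemma 2.

- **Step 1.** On block 1, choose the pilot $f'$ as the candidate that maximizes $\hat L(h_{f_j})-\mu\hat P(A_j)$.
- **Step 2.** With block 2 as the reference covariates, let $h_j$ be the merge of $f_j$ with $f'$.
- **Step 3.** On block 3, choose $\hat h$ among $h_1,\dots,h_M$ to maximize $\hat L(h_j-h_{f'})-\eta\,\hat v(h_j-h_{f'})$.
- **Step 4.** Use the covariates of blocks 4–6 to convert $\hat h$ into an ITR $\hat f$, as described in Lemma 4.

Pairing a pilot with every candidate follows the star algorithm of Audibert (2007). Step 3 is a form of variance penalization (Maurer and Pontil, 2009). Step 4 extends the QuickSort reduction of Ailon and Mohri (2008) to rules with a plateau. The charge for eligibility in Step 1 is what allows the other candidates to be arbitrary.

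**Theorem 3 (Upper Bound for the AUPEC)** *Suppose that Assumption 1 holds. There is an absolute constant $c_0\in(0,1]$ such that, for $0<\eta\le c_0\kappa$ and every $(\kappa,q)$-regular candidate $f$,*

$$\Gamma_f-\mathbb E\Gamma_{\hat f}\le C\left(\frac{\varepsilon^2}{\eta}+\frac{q^3\eta^{3/2}}{\kappa^{1/2}}\right). \tag{4}$$

*For $\eta=c_0\varepsilon^2/\rho$, the right-hand side is at most $C\rho$.*

Appendix A.3 contains the proof. Together, Theorems 2 and 3 show that (1) is the minimax rate over problems whose best candidate is $(\kappa,q)$-regular. The rate is the same when all candidates are required to be regular.

The optimal η depends on κ and q, but the exponent can be attained without knowing them. With $q=1$ and $\eta=\varepsilon^{4/5}$, the bound (4) is at most $C\varepsilon^{6/5}/\sqrt\kappa$ whenever $\varepsilon^{4/5}\le c_0\kappa$.

### 2.5 Comparison with Selection

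The improvement in Theorem 3 cannot come from a better estimator of each candidate's AUPEC. A new score has to be constructed.

**Theorem 4 (Regret of Selection for the AUPEC)** *Suppose that Assumption 1 holds. Consider any procedure that returns one of the candidate scores, with any data-dependent cutoff. Its regret is at least $\varepsilon/256$ in some problem whose candidates are all $(\kappa,0)$-regular.*

Appendix A.4 contains the proof. For fixed κ and $q>0$, guaranteeing a small regret δ by selection therefore requires of order $\delta^{-2}\log M$ units. The best procedure requires of order $\delta^{-5/3}\log M$.

## 3 An Illustrative Example

We now describe the population that forces the exponent 3/5. Let $0<r\le q\le1/2$ and $0<\theta\le2\kappa r$.

The covariates are independent and consist of a fair coin $W\in\{0,1\}$, a variable $V_0$ uniform on $[0,1]$, and variables $V_1,\dots,V_M$ uniform on $[q-r,q+r]$. The *borderline group* is

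$$B=\{W=1,\ |V_0-q|\le r\},$$

and it has probability $r$. Define

$$U_j=\begin{cases}V_0&\text{off }B,\\ V_j&\text{on }B,\end{cases}\qquad\quad \tau_j=\begin{cases}2\kappa(V_0-q)&\text{off }B,\\ \theta\,\mathrm{sign}(V_j-q)&\text{on }B.\end{cases} \tag{5}$$

Candidate $j$ has the uniformly distributed score $U_j$ and the eligible set $A_j=\{U_j>q\}$. In population $j$, the CATE is $\tau_j$. The candidates thus agree outside the borderline group, and only one of them knows which borderline units benefit.

The experiment cannot identify that candidate when $\theta\sqrt r$ is a small multiple of ε. An eligible borderline unit is treated under a fraction of budgets close to $q$. Not knowing $j$ therefore costs about $q\theta r\asymp q\varepsilon\sqrt r$.

Part of this loss can be recovered without knowing $j$. The eligible neighbors of the borderline units have effects of order $\kappa r$. When θ is much smaller than this, it pays to put those neighbors first. A mass of order $r$ then moves a distance of order $r$, for a gain of order $\kappa r^3$.

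A small borderline group costs little, and a large one offers a compensating gain. The hardest case has $q\varepsilon\sqrt r\asymp\kappa r^3$, that is, $r\asymp(q\varepsilon/\kappa)^{2/5}$. This yields the first term of (1). Appendix A.2 makes the argument rigorous for every possible output.

## 4 Concluding Remarks

The metrics of Imai and Li behave differently as tuning criteria. Selection is rate-optimal for the PAPE. For the AUPEC under diminishing returns, merging two candidates raises the exponent from 1/2 to 3/5. A plateau of fixed length rules out any further improvement, whichever way the treatments are assigned.

These results concern rates of expected regret. We have not optimized the constants, and the procedure, with its six-way split and randomized score, is designed to establish attainability. High-probability guarantees and performance at the sample sizes of typical trials remain to be studied.

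## A Supplementary Appendix

### A.1 Proof of Theorem 1

All our lower bounds use the following form of Fano's inequality. Fix a covariate distribution and functions $\tau_0,\dots,\tau_M$ bounded by $1/2$ in absolute value. In population $j$, let $Y(1)$ and $Y(0)$ be Bernoulli given $X$, with means $(1+\tau_j)/2$ and $(1-\tau_j)/2$.

**Lemma 1 (Testing Bound)** *Suppose that $\mathbb E(\tau_j-\tau_0)^2\le\varepsilon^2/9$ for all $j$. Let $R_1,\dots,R_M$ be nonnegative losses such that $R_j(f)+R_k(f)\ge\alpha>0$ for all $j\ne k$ and all possible outputs $f$. Then every procedure satisfies $\max_{j\ge1}\mathbb E_jR_j(\hat f)\ge\alpha/8$.*

**Proof** Let $P_j$ be the law of the data in population $j$. All Bernoulli means lie in $[1/4,3/4]$. By the chi-squared bound, one outcome contributes at most $\frac43\{\tau_j(X_i)-\tau_0(X_i)\}^2$ to the Kullback–Leibler divergence, whichever treatment is given. The chain rule therefore gives $\mathrm{KL}(P_j,P_0)\le\frac4{27}\log M$, also under adaptive assignment.

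The events $E_j=\{R_j(\hat f)<\alpha/2\}$ are disjoint, so the average of $P_0(E_j)$ is at most $1/M$. Suppose that the average of $P_j(E_j)$ were at least $3/4$. Data processing and convexity would give

$$\tfrac34\log M+\tfrac14\log\tfrac{M}{M-1}-H\le\tfrac4{27}\log M,$$

where $H<0.563$ is the entropy of a Bernoulli$(3/4)$ variable. This fails for $M=2$ by direct calculation. It fails for $M\ge3$ because $(\frac34-\frac4{27})\log3>0.66$. Hence $P_j(E_j^c)\ge1/4$ for some $j$. □

**Part (a).** The upper level sets of the $M$ scores cut out at most $M(t+1)$ subsets of any $t$ points. Their VC dimension is therefore at most $C\log M$. On one block from Section 2.4, let ζ be the largest deviation between the empirical and population means of $\mathbf 1_S$ or $Z\mathbf 1_S$, over these sets $S$. The standard maximal inequality for VC classes gives $\mathbb E\zeta\le C\varepsilon$.

For each candidate, the sets treated under the empirical and population thresholds are nested. Their probabilities differ by at most $2\zeta+1/N$. Thus every plug-in estimate of $G_f(p)$ is within $3\zeta+1/N$ of its target. The plug-in estimates of $\mathbb E(Z\mathbf 1_A)-\Pr(A)\mathbb EZ$ are within $3\zeta$ of theirs. Selection loses at most twice these amounts.

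**Part (b).** Let the covariates be a fair coin $W\in\{0,1\}$ and uniform variables $V_0,\dots,V_M$ on $[0,1]$, all independent. Candidate $j$ has score $U_j=(1-W)V_0+WV_j$ and makes everyone eligible. With $\theta=\varepsilon/4$, put

$$\tau_j=\frac14+\frac{(1-W)(V_0-1+p)}{4}+\theta W\,\mathrm{sign}(V_j-1+p), \tag{A1}$$

and define $\tau_0$ by omitting the last term. Then $0\le\tau_j\le1/2$ and $\mathbb E(\tau_j-\tau_0)^2\le\varepsilon^2/9$. For every $k$, the function $\mathbb E(\tau_j\mid U_k=u)$ is $u/8$ plus a nondecreasing function. All candidates are therefore regular.

Let π be the treatment indicator of any ITR at budget $p$, and let $\pi_j=\mathbf 1\{U_j>1-p\}$. Since $\mathbb E\pi\le p$, and $\tau_j-1/4$ has the sign of $U_j-1+p$,

$$\mathbb E\{\tau_j(\pi_j-\pi)\}\ge\mathbb E\{(\tau_j-\tfrac14)(\pi_j-\pi)\}\ge\theta\,\mathbb E(W|\pi_j-\pi|)=:R_j . \tag{A2}$$

The triangle inequality gives $R_j+R_k\ge\theta p(1-p)$. Lemma 1 yields the first claim.

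For the second claim, take $p=1/2$ and $A_j=\{U_j>1/2\}$. Now $\bar\tau=1/4$, so the middle term of (A2), with $\pi=\mathbf 1_A$, is the difference in the PAPE without a budget. The same argument applies. □

### A.2 Proof of Theorem 2

**Part (b).** Use the populations in (5), with

$$r=\frac{(q\varepsilon/\kappa)^{2/5}}{48(1+\Lambda)},\qquad\theta=\frac{96(1+\Lambda)\kappa r^2}{q}.$$

The condition $q\ge(\varepsilon/\kappa)^{2/3}$ gives $r\le q/\{48(1+\Lambda)\}$, and hence $\theta\le2\kappa r$. Let $\tau_0$ vanish on $B$ and agree with the $\tau_j$ elsewhere. Then

$$\mathbb E(\tau_j-\tau_0)^2=\theta^2r\le4\varepsilon^2/48^3\le\varepsilon^2/9 .$$

In population $j$, candidate $k$ has

$$g(u)=\begin{cases}\kappa(u-q)+\frac\theta2\mathbf 1\{k=j\},&q<u\le q+r,\\ 2\kappa(u-q),&u>q+r.\end{cases}$$

The jump at $q+r$ is nonnegative because $\theta\le2\kappa r$. Thus every candidate is $(\kappa,q)$-regular.

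Consider any ITR $f$. Write $w=\mathbf 1_AU$ and $w_j=\mathbf 1_{A_j}U_j$, and let $\psi(t)=\kappa(t-q)_+^2$. Since $w\le U$ and $U$ is uniform, $\mathbb E\psi(w)\le\mathbb E\psi(U)=\mathbb E\psi(w_j)$. By (2), in population $j$,

$$\Gamma_{f_j}-\Gamma_f\ge\mathbb E\big[\{\tau_jw_j-\psi(w_j)\}-\{\tau_jw-\psi(w)\}\big].$$

We bound the integrand in three cases.

- Off $B$, the value $w_j$ maximizes $t\mapsto\tau_jt-\psi(t)$ over $[0,1]$. The integrand is nonnegative.
- On $B\setminus A_j$, the integrand equals $\theta w+\psi(w)$, which is at least $\theta w$.
- On $B\cap A_j$, we have $w_j\ge q$, $\psi(w_j)\le\kappa r^2$ and $\psi(w)\ge2\theta(w-q)_+-\theta^2/\kappa$. The integrand is at least $\theta|w-q|-5\kappa r^2$.

Since $\Pr(B)=r$, it follows that

$$\Gamma_{f_j}-\Gamma_f\ge R_j(f)-5\kappa r^3,\qquad R_j(f)=\theta\,\mathbb E\big(\mathbf 1_B\,|w-q\mathbf 1_{A_j}|\big).$$

In particular, $\mathcal E\le5\kappa r^3$. The triangle inequality gives $R_j+R_k\ge\theta qr/2$. By Lemma 1, the regret in some population is at least

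$$\frac{\theta qr}{16}-5\kappa r^3=(6\Lambda+1)\kappa r^3\ge\Lambda\mathcal E+\kappa r^3 .$$

Substituting the value of $r$ proves (b).

**Part (a).** The class of problems grows with $q$, and reducing $q$ to $1/2$ changes ρ by a bounded factor. We may therefore assume $q\le1/2$. If $q\ge(\varepsilon/\kappa)^{2/3}$, the first term of ρ is the larger one, and (b) applies. It remains to prove a lower bound of order $\varepsilon^2/\kappa$.

Let $K=\lceil2\kappa/\varepsilon\rceil\le3\kappa/\varepsilon$. Add to the covariates of Appendix A.1 an independent variable $I$, uniform on $\{0,\dots,K-1\}$. Make everyone eligible, and put

$$U_j=\frac{I+(1-W)V_0+WV_j}{K},\qquad\tau_j=2\kappa U_j,\qquad\tau_0=\frac{2\kappa(I+1/2)}{K}.$$

Then $\mathbb E(\tau_j-\tau_0)^2=\kappa^2/(3K^2)\le\varepsilon^2/9$. For $k\ne j$, we have $\mathbb E(\tau_j\mid U_k)=\kappa U_k+\kappa(I+1/2)/K$. Hence all candidates are $(\kappa,0)$-regular.

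For any ITR $f$ with rank $U$, the nonnegativity of $\tau_j$ gives

$$\Gamma_{f_j}-\Gamma_f\ge2\kappa\,\mathbb E\{U_j(U_j-U)\}=\kappa\,\mathbb E(U_j-U)^2=:R_j(f).$$

Moreover, $R_j+R_k\ge\kappa\,\mathbb E(U_j-U_k)^2/2=\kappa/(24K^2)$. Lemma 1 gives regret at least $\varepsilon^2/(1728\kappa)$. □

### A.3 Proof of Theorem 3

We establish three lemmas and then combine them.

**Lemma 2 (Gain from Merging)** *The merge $h$ in (3) is always a pairwise rule. Suppose that $f=(s,A)$ is $(\kappa,q)$-regular, that $f'=(s',A')$ is arbitrary, and that the reference covariates are independent draws from the population. Let $m_1=\Pr(A\setminus A')$ and $m_2=\Pr(A'\setminus A)$. There is a number $D\ge m_1^3/8$, not depending on the reference covariates, such that*

$$\mathbb EL(h)\ge\frac{L(h_f)+L(h_{f'})}{2}+\frac{\kappa}{504}\Big(D-\frac3{N^2}\Big), \tag{A3}$$

$$\|h_f-h_{f'}\|^2+\mathbb E\|h-h_{f'}\|^2\le C_1\{D+q^2(m_1+m_2)\}, \tag{A4}$$

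*where $C_1\ge1$ is an absolute constant.*

**Proof** *Feasibility.* An entry of φ is decreased only where $h_f$ or $h_{f'}$ equals one. A given entry is decreased at most three times in the role $(b,b^*)$, because it determines $b$ and $\lfloor\ell/3\rfloor$. Likewise, it is decreased at most three times in the role $(a^*,a)$, and at most once in the role $(a,b)$. Since $7/14=1/2$, we have $h\ge0$.

A sum $\phi_{ab}+\phi_{ba}$ is nonzero only for a disputed pair on which $h_{f'}$ vanishes in both directions. In that case the sum equals one, and the two entries of $(h_f+h_{f'})/2$ add to $1/2$. The construction commutes with permutations of the list, so $h(x',x)$ uses the entry $\phi_{21}$ of the same matrix. Hence $h(x,x')+h(x',x)\le1$.

*Definition of $D$.* Let $U$ be the rank under $s$, and put $\Delta(x,x')=U(x)-U(x')$. Define

$$S=\{(x,x'):h_f(x,x')=1,\ h_{f'}(x,x')=0\},$$

$$S_0=\{(x,x')\in S:\ x'\in A\ \text{ or }\ U(x)\ge13q\},\qquad D=\mathbb E(\Delta\mathbf 1_{S_0}).$$

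Any two members of $A\setminus A'$, taken in decreasing order of $s$, form a pair in $S_0$. For each $x$, we have $\mathbb E\{|\Delta(x,X')|\mathbf 1_{A\setminus A'}(X')\}\ge m_1^2/4$. Integrating over $x\in A\setminus A'$ and halving gives $D\ge m_1^3/8$.

In a pair from $S\setminus S_0$, both ranks are at most $13q$. At least one member also lies in the symmetric difference of $A$ and $A'$. Otherwise $x\in A'$ and $x'\notin A'$, which would force $h_{f'}(x,x')=1$. Therefore

$$\mathbb E(\Delta\mathbf 1_S)\le D+2(13q)^2(m_1+m_2). \tag{A5}$$

*The gain.* Let all $N+2$ entries of the list be independent draws. Each processed pair adds one to the sum of row $b^*$ and subtracts $h_{f'}(X_a,X_b)$ from the sum of row $a^*$. All other row sums are unchanged. By exchangeability, for fixed distinct indices $a$ and $b$,

$$\mathbb E\{\tau(X_1)\phi_{12}\}=\mathbb E\Big[\mathbf 1_S(X_b,X_a)\,\mathbf 1\{\ell\ge3,\ X_{a^*}\in A\}\,\{\tau(X_{b^*})-h_{f'}(X_a,X_b)\tau(X_{a^*})\}\Big].$$

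Condition on $X_a$, $X_b$ and all the scores $s(X_i)$. These determine both indicators and the indices $a^*$ and $b^*$. When the indicators equal one, $a^*$ and $b^*$ are eligible and distinct from $a$ and $b$. By Assumption 2, the last factor then has conditional mean

$$g(U_{b^*})-h_{f'}(X_a,X_b)\,g(U_{a^*})\ge\kappa(U_{b^*}-U_{a^*})\ge0 .$$

We may thus discard the pairs outside $S_0$.

Next condition only on $X_a$, $X_b$ and $\ell\ge3$, and write $t=\lfloor\ell/3\rfloor$ and $\Delta=U_b-U_a$. The $\ell-1$ intermediate ranks are independent and uniform on $(U_a,U_b)$. Hence

$$(\beta_1,\beta_2,\beta_3)=\frac{(U_{a^*}-U_a,\ U_{b^*}-U_{a^*},\ U_b-U_{b^*})}{\Delta}$$

has the Dirichlet$(t,\ell-2t,t)$ distribution.

On $S_0$, the event $\beta_1>1/12$ implies $X_{a^*}\in A$, because either $X_a\in A$ or $\Delta\ge12q$. Let β have the Beta$(t,\ell+1-t)$ distribution, whose mean is at least $1/6$. Then

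$$\mathbb E\big[\beta_2\mathbf 1\{\beta_1>\tfrac1{12}\}\big]=\frac{\ell-2t}{\ell}\Pr\big(\beta>\tfrac1{12}\big)\ge\frac13\Big(\frac16-\frac1{12}\Big)=\frac1{36}.$$

The pairs with $\ell\le2$ account for at most

$$\int_0^1u\,\Pr\{\mathrm{Bin}(N,u)\le1\}\,du=\frac{3}{(N+1)(N+2)}$$

of $D$. Thus $\mathbb E\{\tau(X_1)\phi_{12}\}\ge\kappa(D-3/N^2)/36$, which gives (A3).

*The seminorms.* Suppose that $0\le e(X')\le2$ and $\mathbb Ee(X')=y$. Concentrating $e$ on the ranks nearest to $U(x)$ shows that $\mathbb E\{|\Delta(x,X')|e(X')\}\ge y^2/8$. Consequently,

$$\|d\|^2\le16\,\mathbb E|\Delta d|\qquad\text{whenever }\tilde d\le2. \tag{A6}$$

Each processed pair makes at most six unit changes to φ. All of them involve indices whose ranks lie in $[U_a,U_b]$. Exchangeability and (A6) give

$$\mathbb E\Big\|h-\frac{h_f+h_{f'}}2\Big\|^2\le\frac{16\cdot6}{14}\,\mathbb E(\Delta\mathbf 1_S). \tag{A7}$$

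Now suppose that $h_{f'}(x,x')=1$ and $h_f(x,x')=0$. Apart from ties, either $(x',x)\in S$, or both points lie outside $A$ and $x\in A'$. Hence, almost everywhere,

$$|h_f-h_{f'}|(x,x')\le\mathbf 1_S(x,x')+\mathbf 1_S(x',x)+\mathbf 1_{A'\setminus A}(x)\mathbf 1_{A^c}(x').$$

By (A6), each of the first two kernels has squared seminorm at most $16\,\mathbb E(\Delta\mathbf 1_S)$. Since $m_2\le q$, the third has squared seminorm at most $2(q^2m_2+qm_2^2)\le4q^2m_2$. The triangle inequality, (A5) and (A7) now give (A4). □

**Lemma 3 (Estimation Error)** *Let $d_1,\dots,d_M$ be differences of pairwise rules, independent of the block on which they are estimated, and let $0<\eta\le1$. There is a random variable $\xi\ge0$ with $\mathbb E\xi\le C\varepsilon^2/\eta$ such that, for all $j$,*

$$|\hat L(d_j)-L(d_j)|\le\eta\min\{\|d_j\|^2,\hat v(d_j)\}+\xi .$$

**Proof** We use the inequality of Arcones (1995). Consider a U-statistic of order two whose symmetric kernel is bounded by one. Let $\sigma^2$ be the variance of the kernel's conditional mean given one argument. The statistic then deviates from its mean by more than $u$ with probability at most $4\exp\{-cNu^2/(\sigma^2+u)\}$.

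The symmetrized kernel of $\hat L(d)$ is bounded by $\tilde d/2\le1$, so $\sigma^2\le\|d\|^2$. Also, $\hat v(d)$ is an average of independent variables in $[0,4]$, to which Bernstein's inequality applies. With probability at least $1-5e^{-t}$, we therefore have both

$$|\hat L(d)-L(d)|\le C\big(\|d\|\sqrt{t/N}+t/N\big)\le\frac\eta2\|d\|^2+\frac{C't}{\eta N}$$

and $\|d\|^2\le2\hat v(d)+Ct/N$, where $C'$ is another absolute constant. Take a union bound over $j$ and integrate the tail. □

**Lemma 4 (Conversion to an ITR)** *Given a pairwise rule $h$ and $3N$ independent covariate draws, one can construct an ITR $\hat f$ with $|\mathbb EL(h_{\hat f})-L(h)|\le5/N$.*

**Proof** Attach to every unit a sequence of independent uniform variables, generated from a fresh random number. The construction has three stages, each using $N$ draws. The first is the reduction of Ailon and Mohri (2008), with a bound on the error from using finitely many pivots. The other two resemble the Bernoulli race of Dughmi et al. (2017).

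*Ranking.* Put $\bar h(x,x')=\{1+h(x,x')-h(x',x)\}/2$. Then $\bar h\ge h$ and $\bar h(x,x')+\bar h(x',x)=1$.

Begin with a single cell containing the population. Each draw $z$ in turn splits the cell in which it falls. A unit $x$ in that cell goes to the upper part with probability $\bar h(x,z)$, using an unused uniform variable. At any time, define the current kernel by the order of the cells for units in different cells, and by $\bar h$ for units in the same cell.

Suppose that $x$, $x'$ and $z$ lie in one cell. Write $p_1=\bar h(x,z)$, $p_2=\bar h(x,x')$ and $p_3=\bar h(x',z)$. The split changes the expected kernel at $(x,x')$ by

$$p_1(1-p_2)(1-p_3)-(1-p_1)p_2p_3 .$$

This expression changes sign when $x'$ and $z$ are exchanged. Its mean given $x$ is therefore zero, and the expected row average of the kernel remains $\bar w(x)=\mathbb E\bar h(x,X')$.

Let $Q_i$ be the sum of the squared cell probabilities after $i$ splits. Among three units, at most one wins both of its comparisons and at most one loses both. By symmetry, a random pivot from a cell separates two other random members with probability at least $1/3$. The Cauchy–Schwarz inequality then gives

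$$\mathbb E(Q_{i+1}\mid\text{current cells})\le Q_i-\frac13\sum_{\text{cells}}\Pr(\text{cell})^3\le Q_i-\frac{Q_i^2}{3}.$$

By Jensen's inequality, $1/\mathbb EQ_{i+1}\ge1/\mathbb EQ_i+1/3$. Hence $\mathbb EQ_N\le3/N$.

Order the units randomly within the final cells, and let $\bar U$ be the resulting uniform rank. For every function χ bounded by one in absolute value, we have shown that

$$\big|\mathbb E\{\chi(X)\bar U\}-\mathbb E\{\chi(X)\bar w(X)\}\big|\le3/N. \tag{A8}$$

*Thinning.* With the next draws $z_1,\dots,z_N$, define

$$\pi(x)=\sum_{i=1}^Nh(x,z_i)\prod_{l<i}\{1-\bar h(x,z_l)\}\in[0,1].$$

Keep each unit with probability $\pi(x)$, using another uniform variable, and discard it otherwise. Writing $w(x)=\mathbb Eh(x,X')\le\bar w(x)$, we have

$$\bar w(x)\,\mathbb E\pi(x)=w(x)\big[1-\{1-\bar w(x)\}^N\big].$$

This is within $1/N$ of $w(x)$. Applying (A8) conditionally, with $\chi=\tau\pi$, gives

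$$\big|\mathbb E[\tau(X)\mathbf 1\{\text{kept}\}\bar U]-L(h)\big|\le4/N. \tag{A9}$$

*Stopping.* The final score places all kept units above all discarded units and orders each group by $\bar U$. Condition on the first two stages. A kept unit with $\bar U=u$ has final rank $u+\sigma(u)$, where $\sigma(u)=\Pr(\text{discarded},\ \bar U\ge u)$.

Scan the last $N$ draws up to and including the first discarded one, or all of them if none is discarded. Let $u_0$ be the smallest value of $\bar U$ seen. Declare eligible the kept units with $\bar U>u_0$. They form an upper level set of the final score, and

$$\Pr(u_0<u)=\sum_{i=1}^Nu\{1-u-\sigma(u)\}^{i-1}.$$

The expected product of this unit's final rank and its eligibility indicator is thus $u[1-\{1-u-\sigma(u)\}^N]$, which is within $1/N$ of $u$. Together with (A9), this proves the lemma. □

We can now prove Theorem 3. Let $f=(s,A)$ be a regular candidate and let $f'=(s',A')$ be the pilot. Define $D$, $m_1$ and $m_2$ by Lemma 2, conditionally on block 1.

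By Bernstein's inequality and a union bound over the candidates,

$$\hat P(A)-\hat P(A')\le m_1-m_2+\frac{m_1+m_2}{2}+\xi'$$

for some $\xi'\ge0$ with $\mathbb E\xi'\le C\varepsilon^2$. Step 1 guarantees $\hat L(h_f-h_{f'})\le\mu\{\hat P(A)-\hat P(A')\}$. Applying Lemma 3 to the kernels $h_f-h_{f_j}$ gives

$$\mathbb E\{L(h_f)-L(h_{f'})\}\le\mathbb E\Big\{\eta\|h_f-h_{f'}\|^2+\frac\mu2(3m_1-m_2)\Big\}+\frac{C\varepsilon^2}{\eta}. \tag{A10}$$

Let $h$ be the merge of $f$ with $f'$, which is one of $h_1,\dots,h_M$. Conditionally on the first two blocks, apply Lemma 3 to the kernels $h_j-h_{f'}$. The choice in Step 3 gives

$$L(\hat h)\ge L(h)-2\eta\,\hat v(h-h_{f'})-2\xi .$$

Since $\hat v$ is unbiased,

$$\mathbb EL(\hat h)\ge\mathbb EL(h)-2\eta\,\mathbb E\|h-h_{f'}\|^2-\frac{C\varepsilon^2}{\eta}. \tag{A11}$$

Combine (A3), (A4), (A10), (A11) and Lemma 4. As $1/N\le C\varepsilon^2/\eta$, we obtain

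$$\Gamma_f-\mathbb E\Gamma_{\hat f}\le\mathbb E\Big[2C_1\eta\{D+q^2(m_1+m_2)\}+\frac\mu4(3m_1-m_2)-\frac{\kappa D}{504}\Big]+\frac{C\varepsilon^2}{\eta}.$$

The choice $\mu=8C_1\eta q^2$ cancels the terms in $m_2$. Take $c_0=1/(2016\,C_1)$. Because $\eta\le c_0\kappa$ and $m_1\le2D^{1/3}$, the expression in square brackets is at most

$$16C_1\eta q^2D^{1/3}-\frac{\kappa D}{1008}.$$

Its maximum over $D\ge0$ is at most $Cq^3\eta^{3/2}\kappa^{-1/2}$. This proves (4).

Finally, let $\eta=c_0\varepsilon^2/\rho$. Since $\rho\ge\varepsilon^2/\kappa$, we have $\eta\le c_0\kappa$. Since $\rho\ge(q\varepsilon)^{6/5}\kappa^{-1/5}$, we have $\eta q^2\le(q\varepsilon)^{4/5}\kappa^{1/5}$. Both terms in (4) are therefore at most $C\rho$. □

### A.4 Proof of Theorem 4

Use the populations in (A1) with $p=1/2$ and with everyone eligible. In population $j$, for $k\ne j$,

$$\Gamma_{f_j}-\Gamma_{f_k}=\frac\theta2\,\mathbb E\{\mathrm{sign}(V_j-\tfrac12)(V_j-V_k)\}=\frac\theta8 .$$

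Because $\tau_j\ge0$, introducing a cutoff cannot increase the AUPEC of any score. The regret of an output is therefore at least

$$R_j=\frac\theta8\,\mathbf 1\{\text{its score is not }s_j\}.$$

These losses satisfy $R_j+R_k\ge\theta/8$ for $j\ne k$. Lemma 1 gives regret at least $\theta/64=\varepsilon/256$. □
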